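# Inexact Gradient Methods without Smoothness or Convexity

Claude

*Autonomous unpublished manuscript*

HOW NOISE IN THE DATA REGULARISES BILEVEL LEARNING

# 1 Introduction

A ground truth image $u^\star\in[0,1]^n$ is drawn from a training set and observed as $y=Bu^\star+\xi$, where $\xi$ is Gaussian white noise. Bilevel learning chooses the parameters $\theta\in\mathbb R^d$ of a regulariser $R$ by solving

$$\min_{\theta}\ F(\theta)=\mathbb E\,\tfrac12\|\hat u(\theta)-u^\star\|^2\qquad\text{subject to}\qquad \hat u(\theta)\in\arg\min_{u\in\mathcal U}\ \tfrac12\|Bu-y\|^2+R(u;\theta).\tag{1}$$

The expectation covers both image and noise. Thus $F$ is the objective being minimised whenever the noise is redrawn during training.

The lower level problem is only ever solved approximately. Pawley (2021) bounded the resulting gradient error in terms of a bound $C_H$ on the inverse Hessian and the Lipschitz constant $M_H$ of the Hessian. In that report's total variation (TV) example, with smoothing $\gamma$ and convex penalty $\lambda$, these are $1/\lambda$ and $16/\gamma^2$. Both blow up as the model approaches true TV, and the bound was loose by orders of magnitude. The report asks for an *a priori* bound, for a convergence theory covering non-vanishing errors and stochastic gradients, and for a way to relax smoothness or convexity.

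Later work has followed two routes. The first keeps some regularity of the lower level. Ehrhardt and Roberts (2023) obtain *a priori* bounds, and Salehi et al. (2023, 2025) prove convergence, for strongly convex problems with Lipschitz Hessians. Kornowski et al. (2024) add linear inequality constraints and reach the weaker notion of Goldstein stationarity. Chen, Li, and So (2025) prove that the optimistic upper level objective is semiconcave under an error bound condition. The preprint arXiv:2612.13051 (2026) allows nonunique solutions and gives iteration bounds under semialgebraic assumptions. The second route changes the target, by smoothing in $\theta$ (Staudigl, Weissmann, and van Leeuwen 2024; Jiang et al. 2025) or by replacing minimisers with second-order stationary points (Zhang et al. 2026). For fixed data some concession is unavoidable, since a nonconvex lower level can produce an essentially arbitrary lower semicontinuous objective (Bolte et al. 2024).

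We show that the noise in (1) can replace both smoothness and convexity. The lower level may be nonconvex, nonsmooth or discrete, provided that $\nabla_\theta R$ is Lipschitz and the noise reaches every pixel.

1. **$F$ is Lipschitz and semiconcave**, so it satisfies the descent inequality on which gradient methods rest (Corollary 3.3). Both constants are explicit and optimal up to absolute factors (Proposition 5.1).
2. **An inexact gradient satisfies the same inequality**, up to an *a priori* error proportional to the solver tolerance. It has bounded variance and costs logarithmically many solves (Theorem 3.2).
3. **Stochastic gradient descent attains $\mathbb E\|\nabla F\|^2\le\varepsilon^2$** with a fixed tolerance and $O(\varepsilon^{-4}\log(d/\varepsilon))$ approximate global solves. The implied constant is polynomial in $n$ (Theorem 4.1).
4. **For a strongly convex lower level, $\nabla F$ is Lipschitz**, even for unsmoothed TV (Theorem 3.4).

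To our knowledge, this is the first polynomial bound on the number of solves needed to make the true upper level gradient small without any convexity, growth or nondegeneracy assumption on the lower level.

The use of noise to differentiate minimisers is not new. If $\theta$ merely shifts the noise, then $F$ is a Gaussian convolution and hence smooth (Berthet et al. 2020). Here $\theta$ reweights arbitrary nonlinear features of $u$, and $F$ need not be differentiable. Direct loss minimisation expresses $\nabla F$ as a limit of difference quotients (McAllester, Hazan, and Keshet 2010; Cohen Indelman and Hazan 2020), whose variance diverges when the minimiser jumps. Deledalle et al. (2014) estimate risk gradients of weakly differentiable reconstructions through Stein's identity.

Section 2 constructs the gradient estimator and Section 3 bounds its error. Section 4 analyses the resulting algorithm. Section 5 treats TV and shows that the constants are sharp, and Section 6 lists open questions.

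# 2 Approximating the upper level gradient by bisection

Up to a constant, the lower level objective in (1) is $\frac12\|B(u-u^\star)\|^2+R(u;\theta)-\langle B^\top\xi,u\rangle$. If $B$ is injective, then $B^\top\xi$ has the law of a sum $z+z'$ of independent Gaussians with $z\sim N(0,\sigma^2I_n)$, where $\sigma$ is the noise level times the least singular value of $B$. We regard $z'$ as part of the training example and study the general model

$$E(u;\theta,z)=J(u)+S(u;\theta)-\langle z,u\rangle,\qquad z\sim N(0,\sigma^2I_n).\tag{2}$$

If $B$ has a kernel, as in subsampling, we obtain (2) by adding a Gaussian linear term on $\ker B$ to the objective. Our results then concern this dithered model. Section 5.3 shows that the noise cannot be omitted.

**Assumption 2.1.** The set $\mathcal U\subseteq[0,1]^n$ is nonempty and compact, $J:\mathcal U\to\mathbb R$ is lower semicontinuous, and $S$ is continuous in $u$ and differentiable in $\theta$. For some $M_u>0$ and $M_\theta\ge0$, the gradient $\psi=\nabla_\theta S$ satisfies

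$$\|\psi(u;\theta)-\psi(v;\theta')\|\le M_u\|u-v\|_1+M_\theta\|\theta-\theta'\|.$$

This is assumed throughout, and unmarked norms are Euclidean. The triple $(u^\star,J,S)$ may depend measurably on a training example independent of $z$, with common constants. Our estimates are preserved by averaging over examples, so we prove them for a single example.

The optimal value $V(\theta,z)=\min_uE(u;\theta,z)$ is concave in $z$, and $-u$ is a supergradient for every minimiser $u$. Hence the minimiser is unique and equal to $-\nabla_zV$ for almost every $z$. We fix a Borel selection $\hat u(\theta,z)$, on which $F$ does not depend.

**Definition 2.2** ($\delta$-minimiser)**.** A point $u\in\mathcal U$ is a $\delta$-minimiser at $(\theta,z)$ if $E(u;\theta,z)\le V(\theta,z)+\delta$. A *solve* returns such a point. It may depend measurably on anything drawn or computed earlier, so warm starts are allowed.

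**Definition 2.3** ($\Lambda$-semiconcave)**.** A function $f$ is $\Lambda$-semiconcave if $f-\frac\Lambda2\|\cdot\|^2$ is concave.

Fix $\theta$, abbreviate $\psi(u)=\psi(u;\theta)$, and let $0<\delta\le\sigma/2$ and $T=2\sigma\sqrt{\log(\sigma/\delta)}$. The estimator is built in three stages.

**(i) Choose a pixel and a grey level.** Draw $i$ uniformly from $\{1,\dots,n\}$, draw $b$ uniformly from $[0,1]$, and draw all entries of $z$ except $z_i$. Write $z(t)$ for the vector completed by $z_i=t$.

**(ii) Locate where the pixel crosses that level.** Put $t^\pm=\pm T$ and compute $\delta$-minimisers $u^\pm$ at $z(t^\pm)$.

- If $u_i^->b$, set $s=-T$ and $\Psi=\psi(u^-)$.
- Otherwise, if $u_i^+\le b$, set $s=T$ and $\Psi=\psi(u^+)$.
- Otherwise bisect. Solve at the midpoint of $[t^-,t^+]$, and let the result replace $(t^-,u^-)$ or $(t^+,u^+)$ so as to preserve $u_i^-\le b<u_i^+$. Stop when $t^+-t^-\le\delta$. Let $\pi$ be the weighted average over the two points $u^\pm$ for which $\pi(u_i)=b$. Set $s=t^-$ and $\Psi=\pi(\psi)$.

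**(iii) Compare with an ordinary reconstruction.** Draw $z_i$, compute a $\delta$-minimiser $\tilde u$ at $z$, and return

$$g=\frac{n z_i}{\sigma^2}\,\mathbf 1\{|z_i|<T\}\,\big(\mathbf 1\{z_i>s\}-u_i^\star\big)\,\big(\Psi-\psi(\tilde u)\big).\tag{3}$$

This takes at most $3+\lceil\log_2(2T/\delta)\rceil$ solves and involves no linear system. The vector $\Psi-\psi(\tilde u)$ measures how $\theta$ changes the energy needed to hold pixel $i$ at mean value $b$. Minimisations with one variable held fixed are also used by Shpakova, Bach, and Osokin (2018), there to approximate marginal likelihoods.

# 3 Bounding the error a priori

Fix $\theta$ and a step $h\in\mathbb R^d$. A bar marks quantities evaluated at $\theta+h$, and in particular $\bar u=\hat u(\theta+h,z)$. Put $\phi(u)=S(u;\theta+h)-S(u;\theta)$ and $\beta=M_u\|h\|$. Integrating $\psi$ along the step gives

$$|\phi(u)-\phi(v)|\le\beta\|u-v\|_1,\qquad|\phi(u)-\langle\psi(u),h\rangle|\le\tfrac12M_\theta\|h\|^2.\tag{4}$$

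Individual minimisers can jump, but they are stable on average. The next lemma is a continuous relative of the winner gap estimates of Beier and Vöcking (2006).

**Lemma 3.1.** *Let $\tilde u$ be any random $\delta$-minimiser at $(\theta,z)$. For all $i,j$,*

$$\mathbb E\big[|z_i|\,|\tilde u_j-\hat u_j|\big]\le2\sqrt{\sigma\delta},\qquad\mathbb E\big[|z_i|\,|\bar u_j-\hat u_j|\big]\le4n\beta.$$

*Proof.* For $r>0$ let $v^\pm=\hat u(\theta,z\pm re_j)$, and write $\operatorname{gap}(v)=E(v;\theta,z)-V(\theta,z)$. For any $v\in\mathcal U$, optimality of $v^\pm$ gives

$$\pm r(v_j-v_j^\pm)\le E(v;\theta,z)-E(v^\pm;\theta,z)\le\operatorname{gap}(v).$$

Taking $v=\hat u$ shows that $\hat u_j$ is nondecreasing in $z_j$. Hence, with $D_j=v_j^+-v_j^-\ge0$,

$$|v_j-\hat u_j|\le D_j+\operatorname{gap}(v)/r.\tag{5}$$

Since $\hat u_j$ is monotone with values in $[0,1]$, we have $\int D_j\,dz_j\le2r$. Let $p$ be the $N(0,\sigma^2)$ density. Both $p(0)\,\mathbb E|z_i|$ and $\sup_t|t|p(t)$ are below $1/2$. Integrating first over $z_j$ therefore gives $\mathbb E[|z_i|D_j]\le r$, whether or not $j=i$.

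For $v=\tilde u$, (5) now yields the bound $r+\sigma\delta/r$, and we take $r=\sqrt{\sigma\delta}$. For $v=\bar u$, we have $\operatorname{gap}(\bar u)\le\phi(\hat u)-\phi(\bar u)\le\beta\|\bar u-\hat u\|_1$. So $m=\max_j\mathbb E[|z_i||\bar u_j-\hat u_j|]$ satisfies $m\le r+n\beta m/r$. Taking $r=2n\beta$ gives $m\le4n\beta$; the case $h=0$ is trivial. $\square$

The constants in our main estimate are

$$G=\frac{n^2M_u}{\sigma},\qquad\Lambda=\frac{20n^3M_u^2}{\sigma^2}+\frac{2nM_\theta}{\sigma},\qquad\eta=\frac{8n\delta}{\sigma}.\tag{6}$$

None of them depends on $J$, $\mathcal U$ or $d$.

**Theorem 3.2.** *The estimator (3) satisfies $\mathbb E\|g\|^2\le G^2$ and, for all $h\in\mathbb R^d$,*

$$F(\theta+h)\le F(\theta)+\langle\mathbb Eg,h\rangle+\frac\Lambda2\|h\|^2+\eta.\tag{7}$$

The proof rewrites the loss in terms of optimal values. The one value that cannot be linearised in $\theta$ enters with a nonnegative weight, so an upper bound on it suffices, and the bisection supplies one.

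*Proof.* The moment bound follows from $\|\Psi-\psi(\tilde u)\|\le nM_u$. For (7), put $x=n\beta/\sigma$ and $w=\sqrt{\delta/\sigma}$. We use the truncated density $q=(p-p(T))_+$, which satisfies

$$q'(t)=-\frac{t\,p(t)}{\sigma^2}\mathbf 1\{|t|<T\},\qquad0\le q\le\frac1{2\sigma},\qquad|q'|\le\frac1{4\sigma^2},\qquad\int|q'|\le\frac1\sigma.$$

Moreover $\int(p-q)\le\int\sqrt{p(t)p(T)}\,dt=\sqrt2\,e^{-T^2/4\sigma^2}=\sqrt2\,w^2$.

*Step 1: reduction to a line.* Condition on stages (i) and (ii). Write $c=u_i^\star$, $V(t)=V(\theta,z(t))$ and $a(t)=\hat u_i(\theta,z(t))$, and define

$$\ell=\int\big[(a(t)-b)_+-c\,(a(t)-b)\big]q(t)\,dt.$$

The average of the bracket over $b\in[0,1]$ is $\frac12(a-c)^2+\frac12c(1-c)$. Two values of $\frac12(a-c)^2$ differ by at most $\frac12$. Replacing $p$ by $q$ therefore gives

$$F(\theta+h)-F(\theta)\le n\,\mathbb E(\bar\ell-\ell)+nw^2.\tag{8}$$

*Step 2: integration by parts.* Let $Z=\max_{|t|\le T}(V(t)+bt)$, attained at $t_0$, and put

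$$\Gamma(t)=Z-V(t)-bt.$$

On $[-T,T]$ this function is convex and nonnegative. It vanishes at $t_0$ and has subgradient $a(t)-b$. Thus $a\le b$ to the left of $t_0$ and $a\ge b$ to the right, and the bracket in $\ell$ equals $(\mathbf 1\{t>t_0\}-c)\Gamma'(t)$ almost everywhere. Since $\Gamma(t_0)=q(\pm T)=0$,

$$\ell=-\int(\mathbf 1\{t>t_0\}-c)\,\Gamma q'.$$

Let $\chi(t)=\mathbf 1\{t>s\}-c$, and let $I$ be the open interval between $t_0$ and $s$. Convexity gives $0\le\Gamma\le\Gamma(s)$ on $I$, so

$$\ell=-\int\chi\Gamma q'+Y,\qquad|Y|\le\Gamma(s)\int_I|q'|.\tag{9}$$

The same holds with bars, using the same $s$ and $\chi$. Since $-\int\chi q'=q(s)$, the conditional mean of $g/n$ is $q(s)\Psi+\int\psi(\tilde u)\chi q'$. Subtracting the two versions of (9), we obtain

$$\mathbb E(\bar\ell-\ell)=\tfrac1n\langle\mathbb Eg,h\rangle+\mathbb E\,(X_1+X_2+\bar Y-Y),\tag{10}$$

where

$$X_1=q(s)\big(\bar Z-Z-\langle\Psi,h\rangle\big),\qquad X_2=\int\big(\bar V-V-\langle\psi(\tilde u),h\rangle\big)\chi q'.$$

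*Step 3: the bisection.* We claim that

$$\Gamma(s)\le2\delta,\qquad X_1\le w^2+\frac{M_\theta}{4\sigma}\|h\|^2.\tag{11}$$

Write $E(u;\theta,z(t))=E_0(u)-tu_i$. In the first case of stage (ii), $u_i^->b$ and $s=-T$. For $|t|\le T$ we then have

$$V(t)+bt\le E_0(u^-)-t(u_i^--b)\le E_0(u^-)-s(u_i^--b)\le V(s)+bs+\delta.$$

So $\Gamma(s)\le\delta$, and $X_1=0$ because $q(s)=0$. The second case is symmetric.

In the third case, $\pi(u_i)=b$ implies $V(t)+bt\le\pi(E_0)$ and $\bar V(t)+bt\le\pi(E_0)+\pi(\phi)$ for every $t$. Moving $t$ by at most $\delta$ changes any energy difference by at most $\delta$, so both $u^\pm$ are $2\delta$-minimisers at $z(s)$. Hence

$$Z\le\pi(E_0)\le V(s)+bs+2\delta\le Z+2\delta.$$

This gives $\Gamma(s)\le2\delta$ and $\bar Z-Z\le\pi(\phi)+2\delta$. The bound on $X_1$ follows from (4) and $0\le q\le1/(2\sigma)$.

*Step 4: the term $X_2$.* Testing each problem with the other's minimiser gives $\phi(\bar u)\le\bar V-V\le\phi(\hat u)$. By (4),

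$$|\bar V-V-\langle\psi(\tilde u),h\rangle|\le\beta\|\bar u-\hat u\|_1+\beta\|\tilde u-\hat u\|_1+\tfrac12M_\theta\|h\|^2.$$

Since $|\chi q'|\le|t|p(t)/\sigma^2$, Lemma 3.1 yields

$$\mathbb E|X_2|\le4x^2+2xw+\frac{M_\theta}{2\sigma}\|h\|^2.\tag{12}$$

*Step 5: the displacement of the crossing point.* We have $\bar\Gamma(s)\le\Gamma(s)+\max\phi-\min\phi\le2\delta+n\beta$. By (9) and (11),

$$|Y|+|\bar Y|\le4w^2+n\beta\int_{\bar I}|q'|.$$

The interval $\bar I$ can be long, but only for few values of $b$. Let $r>0$ and take $t\in\bar I$ with $|t-s|\ge r$. The subgradient inequality gives $(a(t)-b)(s-t)\le\Gamma(s)\le2\delta$. There are two cases.

- If $\bar t_0<t<s$, then $a(t)-2\delta/r\le b\le\bar a(t)$.
- If $s<t<\bar t_0$, then $\bar a(t)\le b\le a(t)+2\delta/r$.

In both cases $b$ lies in an interval of length $|\bar a(t)-a(t)|+4\delta/r$ that is determined by $i$ and $z(t)$. The rest of $\bar I$ has length at most $r$. Averaging first over $b$ and then applying Lemma 3.1,

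$$\mathbb E\int_{\bar I}|q'|\le\frac r{4\sigma^2}+\frac{4\delta}{r\sigma}+\frac{4n\beta}{\sigma^2}.$$

With $r=4\sqrt{\sigma\delta}$ this gives

$$\mathbb E(|Y|+|\bar Y|)\le4w^2+2xw+4x^2.\tag{13}$$

*Step 6: summation.* By (11)–(13) and $4xw\le2x^2+2w^2$, the last expectation in (10) is at most $10x^2+7w^2+3M_\theta\|h\|^2/(4\sigma)$. Substituting into (8) proves (7). $\square$

Inequality (7) is the upper half of the inexact oracle condition of Devolder, Glineur, and Nesterov (2014). It determines the regularity of $F$ and bounds the gradient error. We write $\partial F$ for the Clarke subdifferential.

**Corollary 3.3.**

*(a) $F$ is $G$-Lipschitz and $\Lambda$-semiconcave.*

*(b) For every $\theta$ there are $\theta'$ and $v\in\partial F(\theta')$ with $\|\theta'-\theta\|\le\sqrt{\eta/\Lambda}$ and $\|\mathbb Eg-v\|\le2\sqrt{\eta\Lambda}$.*

*(c) Let $\theta\sim N(\theta^\circ,\nu^2I_d)$ with $\nu>0$, and let $m$ be the mean of $g$ conditional on $\theta$ and on everything else preceding stage (i). Then*

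$$\mathbb E\|m-\nabla F(\theta)\|\le3d\sqrt{\eta\,(\Lambda+G/\nu)}.$$

*Proof.* (a) Let $\delta\to0$ and pass to a limit point $v_\theta$ of $\mathbb Eg$. Then $\|v_\theta\|\le G$ and

$$F(\theta+h)\le F(\theta)+\langle v_\theta,h\rangle+\tfrac\Lambda2\|h\|^2\quad\text{for all }h.\tag{14}$$

So $F-\frac\Lambda2\|\cdot\|^2$ has a touching affine majorant at every point and is concave. Applying (14) on ever finer subdivisions of a segment shows that $F$ is $G$-Lipschitz. Wherever $F$ is differentiable, and hence almost everywhere, $v_\theta=\nabla F(\theta)$.

(b) By (7), $-\mathbb Eg$ is an $\eta$-subgradient at $\theta$ of the convex function $f=\frac\Lambda2\|\cdot-\theta\|^2-F$. The theorem of Brøndsted and Rockafellar (1965) states that, for any $r>0$, an $\eta$-subgradient at $\theta$ lies within $\eta/r$ of some $v'\in\partial f(\theta')$ with $\|\theta'-\theta\|\le r$. Take $r=\sqrt{\eta/\Lambda}$ and $v=\Lambda(\theta'-\theta)-v'$.

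(c) Apply (7) and (14) with $h=\pm re_j$. Both $m_j$ and $\partial_jF(\theta)$ then lie in one interval of length

$$\frac{2F(\theta)-F(\theta+re_j)-F(\theta-re_j)}r+\Lambda r+\frac{2\eta}r.$$

The convolution of the $G$-Lipschitz function $F$ with $N(0,\nu^2I_d)$ has second derivatives bounded by $G/\nu$. So the expected length is at most $(\Lambda+G/\nu)r+2\eta/r$. Optimise over $r$ and sum over $j$. $\square$

With strong convexity the bound becomes two-sided, and the two-solve difference estimator of Domke (2010) has an *a priori* error bound. No derivative of $E$ in $u$ is required. Let $M_2\le\sqrt n\,M_u$ be a Euclidean Lipschitz constant of $\psi$ in $u$. For $\mu>0$ put

$$\Omega=\sqrt{n(\sigma^{-2}+\mu^{-2})},\qquad C=M_2(\Omega+1/\mu).$$

**Theorem 3.4.** *Suppose that $\mathcal U$ is convex and $E$ is $\mu$-strongly convex in $u$ for every $\theta$.*

*(a) $F$ is differentiable, and $\nabla F$ is Lipschitz with constant $\Lambda_0=\Omega M_\theta+CM_2/\mu$.*

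*(b) Two such models with the same $\mathcal U$, $u^\star$ and constants satisfy, at every $\theta$,*

$$\|\nabla F_1-\nabla F_2\|\le C\,\big(\mathbb E\|\hat u_1-\hat u_2\|^2\big)^{1/2}+\Omega\sup_u\|\psi_1(u)-\psi_2(u)\|.$$

*(c) Let $u^t$ minimise $E+\frac t2\|\cdot-u^\star\|^2$, and let $\tilde u^t\in\mathcal U$ be within distance $\delta_1$ of $u^t$. For $t>0$,*

$$\Big\|\mathbb E\,\frac{\psi(\tilde u^t)-\psi(\tilde u^0)}t-\nabla F\Big\|\le\frac{C\sqrt n}{2\mu}\,t+\frac{2M_2\delta_1}t.$$

*Proof.* Adding a $\kappa$-Lipschitz function to $E$, while keeping it $\mu$-strongly convex, moves the minimiser by at most $\kappa/\mu$. So $\hat u$ is $(1/\mu)$-Lipschitz in $z$, and $\|\bar u-\hat u\|\le M_2\|h\|/\mu$. Define

$$\omega=\operatorname{div}_z\hat u-\langle z,\hat u-u^\star\rangle/\sigma^2.$$

For Lipschitz $f:\mathbb R^n\to\mathbb R$, Gaussian integration by parts gives

$$\mathbb E\langle\nabla f,\hat u-u^\star\rangle=-\mathbb E[f\omega].\tag{15}$$

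The second-order Stein identity for Lipschitz vector fields (Stein 1981; Bellec and Zhang 2018, Theorem 2.1) gives

$$\mathbb E\omega^2=\sigma^{-2}\,\mathbb E\|\hat u-u^\star\|^2+\mathbb E\operatorname{tr}\big((D_z\hat u)^2\big)\le\Omega^2.$$

(a) Expand the squared loss and apply (15) to $f=\bar V-V$, whose gradient is $\hat u-\bar u$. This gives the exact formula

$$F(\theta+h)-F(\theta)=\mathbb E[(\bar V-V)\,\omega]+\tfrac12\mathbb E\|\bar u-\hat u\|^2.$$

With $r=\|\bar u-\hat u\|$, strong convexity gives $0\ge\bar V-V-\phi(\hat u)\ge\frac\mu2r^2-M_2\|h\|r$. Hence

$$|\bar V-V-\langle\psi(\hat u),h\rangle|\le\tfrac12(M_\theta+M_2^2/\mu)\|h\|^2.\tag{16}$$

It follows that $|F(\theta+h)-F(\theta)-\langle\mathbb E[\omega\psi(\hat u)],h\rangle|\le\frac12\Lambda_0\|h\|^2$ for all $\theta$ and $h$. Thus $\nabla F=\mathbb E[\omega\psi(\hat u)]$, and this two-sided bound is equivalent to $\nabla F$ being $\Lambda_0$-Lipschitz.

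(b) Write

$$\nabla F_1-\nabla F_2=\mathbb E\big[\omega_1(\psi_1(\hat u_1)-\psi_2(\hat u_2))\big]+\mathbb E\big[(\omega_1-\omega_2)\psi_2(\hat u_2)\big].$$

Bound the first term by Cauchy–Schwarz. The map $z\mapsto\psi_2(\hat u_2)$ is $(M_2/\mu)$-Lipschitz, so by (15) the second term has norm at most $(M_2/\mu)\,\mathbb E\|\hat u_1-\hat u_2\|$.

(c) Let $V^t$ and $F^t$ be the optimal value and upper level objective of the modified model. By the envelope theorem, $\mathbb E(V^t-V^0)=\int_0^tF^r\,dr$. The uniform expansions in (a) allow us to differentiate in $\theta$, giving $\mathbb E[\psi(u^t)-\psi(u^0)]=\int_0^t\nabla F^r\,dr$. Since $\|u^r-u^0\|\le r\sqrt n/\mu$, part (b) bounds $\|\nabla F^r-\nabla F\|$ by $Cr\sqrt n/\mu$. The inexact solves contribute at most $2M_2\delta_1/t$. $\square$

# 4 Algorithm for bilevel learning with a fixed tolerance

Gradient descent needs only an upper quadratic model of the objective, which (7) provides. Because the error is known in advance, the tolerance can be set once, and no gradient has to be checked or recomputed. An optional small perturbation keeps the iterates off the kinks of $F$.

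**Algorithm 1:** Parameter learning with inexact solves.

**Input:** Initial parameter $\theta^\circ$; step size $\tau$; tolerance $\delta$; perturbation size $\nu\ge0$; iteration count $K$. The vectors $\zeta_k\sim N(0,I_d)$ are drawn independently.

**Output:** A parameter $\theta^{\rm out}$.

1. Set $\theta^{(0)}=\theta^\circ+\nu\zeta_0$.
2. For $k=0,\dots,K-1$, draw a training example, compute $g_k$ at $\theta^{(k)}$ by (3), and set $\theta^{(k+1)}=\theta^{(k)}-\tau g_k+\nu\zeta_{k+1}$.
3. Return one of $\theta^{(0)},\dots,\theta^{(K-1)}$, chosen uniformly.

**Theorem 4.1.** *Let $0<\varepsilon\le G$, $\tau=\varepsilon^2/(3\Lambda G^2)$ and $K=\lceil9n\Lambda G^2/(2\varepsilon^4)\rceil$.*

*(a) With $\nu=\tau G/\sqrt d$ and $\delta=\sigma\varepsilon^6/(2592\,n\,d^{5/2}\Lambda G^4)$, the function $F$ is almost surely differentiable at the output, and*

$$\mathbb E\|\nabla F(\theta^{\rm out})\|^2\le\varepsilon^2.$$

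*The total number of solves is*

$$O\Big(\frac{n\Lambda G^2}{\varepsilon^4}\,\log\frac{d\,n\Lambda}{\varepsilon^2}\Big).$$

*(b) With $\nu=0$ and $\delta=\sigma\varepsilon^4/(72\,n\Lambda G^2)$, the same count holds with $d$ replaced by $1$, and*

$$\mathbb E\,\min\big\{\|v\|:\ v\in\partial F(\theta'),\ \|\theta'-\theta^{\rm out}\|\le\varepsilon/\Lambda\big\}\le2\varepsilon.$$

*Proof.* Since $n\Lambda\ge20G^2\ge20\varepsilon^2$, both tolerances are at most $\sigma/2$, and the solve counts follow from Section 2. We use the descent argument of Ghadimi and Lan (2013). Let $m_k$ be the mean of $g_k$ conditional on the past, including $\theta^{(k)}$. Note that $0\le F\le n/2$ and $n/(2\tau K)\le\varepsilon^2/3$.

(a) Given everything preceding $\zeta_k$, the iterate $\theta^{(k)}$ is Gaussian with covariance $\nu^2I_d$. Also $\Lambda+G/\nu\le4\sqrt d\,\Lambda G^2/\varepsilon^2$. Corollary 3.3(c) and the choice of $\delta$ give

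$$\mathbb E\|m_k-\nabla F(\theta^{(k)})\|\le\varepsilon^2/(3G).$$

The mean square step is at most $\tau^2G^2+d\nu^2=2\tau^2G^2$. By (14) and $\|\nabla F\|\le G$,

$$\mathbb EF(\theta^{(k+1)})\le\mathbb EF(\theta^{(k)})-\tau\,\mathbb E\|\nabla F(\theta^{(k)})\|^2+\tau\varepsilon^2/3+\Lambda\tau^2G^2.$$

Sum over $k$, divide by $\tau K$, and use $\Lambda\tau G^2=\varepsilon^2/3$.

(b) Now $\eta=\tau\varepsilon^2/3$. Inequality (7) holds for all $h$, so we may insert $h=-\tau g_k$. Taking expectations and summing gives

$$\frac1K\sum_k\mathbb E\|m_k\|^2\le\frac n{2\tau K}+\frac{\Lambda\tau G^2}2+\frac\eta\tau\le\varepsilon^2.$$

Since $\sqrt{\eta\Lambda}=\varepsilon^2/(3G)\le\varepsilon/3$, Corollary 3.3(b) completes the proof. $\square$

Finding an approximate stationary point of $F$ is therefore polynomially reducible to approximate reconstruction. The reduction is useful wherever reconstruction is tractable. This includes convex models, finite-label models solved by graph cuts, and nonconvex one-dimensional models solved by dynamic programming.

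# 5 Examples: TV weights and worst-case models

## 5.1 Learning TV weights without smoothing

Let $\mathcal U=[0,1]^n$ and give each edge its own weight $\alpha_j=\log(1+e^{\theta_j})$:

$$S(u;\theta)=\sum_{j<n}\alpha_j\,\rho_\gamma(u_{j+1}-u_j).$$

Here $\rho_\gamma$ is convex and $1$-Lipschitz, vanishes at $0$, and differs from $|\cdot|$ by at most $\gamma\ge0$. The data term and the penalty $\frac\lambda2\|u\|^2$ belong to $J$. Each pixel meets at most two edges, so we may take $M_u=M_2=2$ and $M_\theta=1/4$. Then

$$G=\frac{2n^2}\sigma,\qquad\Lambda=\frac{80n^3}{\sigma^2}+\frac n{2\sigma}$$

for all $\gamma,\lambda\ge0$, including $\gamma=\lambda=0$. The same constants hold for nonconvex potentials such as $\min(|\cdot|,\kappa)$ with $\kappa>0$.

For denoising, $\mu\ge1$. A minimiser of the smoothed model is a $2\gamma\|\alpha\|_1$-minimiser of the unsmoothed one, so it lies within $2\sqrt{\gamma\|\alpha\|_1}$ of the TV reconstruction. Theorem 3.4(b) with $\mu=1$ gives

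$$\|\nabla F_\gamma(\theta)-\nabla F_0(\theta)\|\le2C\sqrt{\gamma\|\alpha\|_1}+\Omega\sqrt n\,\gamma.$$

Thus the true TV objective has a Lipschitz gradient, and the smoothed gradients converge to it locally uniformly at rate $\sqrt\gamma$, even though $M_H\to\infty$.

## 5.2 Tightness of the constants

**Proposition 5.1.** *There is an absolute constant $c_0>0$ such that, for all $n\ge12$, $\sigma,M_u>0$ and $M_\theta\ge0$, Corollary 3.3(a) becomes false if $G$ is replaced by $c_0G$ or $\Lambda$ by $c_0\Lambda$. This holds already for $d=1$.*

*Proof.* Greedy packing and Hoeffding's inequality give $N\ge e^{n/8}$ words in $\{0,1\}^n$ with pairwise Hamming distance at least $n/4$. For a uniformly random $k$-subset of these words, let $W_k$ be the expected maximum of $\langle z,v\rangle$, and let $\Delta_k$ be the gap between the two largest values. Deleting a random word removes the best one with probability $1/k$, so $W_k-W_{k-1}=\mathbb E\Delta_k/k$. Hence

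$$\sum_{k=2}^N\frac{\mathbb E\Delta_k}k=W_N\le\frac{n\sigma}{\sqrt{2\pi}},\qquad\text{while}\qquad\sum_{k=2}^N\frac1k\ge\frac n8-\log2\ge\frac n{16}.$$

So some fixed subset $\mathcal C$ with at least two words has expected gap at most $7\sigma$. Take

$$\mathcal U=\{\tfrac12(v+v'):v,v'\in\mathcal C\},\qquad u^\star=(\tfrac12,\dots,\tfrac12),\qquad J=0,\qquad S=f(\theta)\|u-u^\star\|_1.$$

Then $F=Q\circ f$, where $0\le Q\le n/8$ and $Q$ is Lipschitz by Corollary 3.3.

When $f=0$ the minimiser is almost surely a word, so $Q(0)=n/8$. When $f=56\sigma/n$, the midpoint of the two best words saves at least $7\sigma$ in $S$ and loses half the gap in $\langle z,u\rangle$. By Markov's inequality it beats every word with probability at least $1/2$. The minimiser then has at least $n/4$ entries equal to $\frac12$, so $Q(56\sigma/n)\le n/8-n/64$. Consequently $Q$ is differentiable at some point $f_0$ with

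$$Q'(f_0)\le-\frac{n^2}{3584\,\sigma}.$$

First let $f(\theta)=M_u\theta$. Then $|F'|\ge G/3584$ at some point, which proves the claim for $G$. If $F$ is $\Lambda'$-semiconcave, minimising its quadratic majorant at that point gives $0\le n/8-|F'|^2/(2\Lambda')$. So $\Lambda'$ is at least an absolute multiple of $n^3M_u^2/\sigma^2$.

Next let $f(\theta)=f_0-2M_\theta(1-\cos\kappa\theta)/(n\kappa^2)$, which satisfies Assumption 2.1 for large $\kappa$. Then $F(\theta)=F(0)+|Q'(f_0)|M_\theta\theta^2/n+o(\theta^2)$, so $\Lambda'\ge nM_\theta/(1792\sigma)$. One of the two examples proves the claim for $\Lambda$. $\square$

## 5.3 Which assumptions are needed

*The bound must be one-sided.* Take $n=1$, $\mathcal U=\{0,\frac12,1\}$, $u^\star=\frac12$, $J=0$ and $S=\theta|u-\frac12|$. Then $F(\theta)=\frac18\mathbb P(|z|>\theta)$, which has a concave kink at $0$. So Theorem 3.4(a) does not extend to the general class.

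*The shape of the loss matters.* Negating the loss in that example produces a convex kink. Semiconcavity therefore fails for general smooth losses.

*Every pixel needs noise.* Let a pixel $u_1\in\{0,1\}$ receive no noise, be uncoupled from the others, and have energy $\theta u_1$ and ground truth $0$. Then $F$ jumps at $\theta=0$.

# 6 Conclusion

## 6.1 Summary

Once the loss is averaged over Gaussian noise, the upper level objective satisfies a descent inequality whatever the shape of the lower level problem. The constants $C_H$ and $M_H$ are replaced by powers of $n$ and $1/\sigma$, and the Lipschitz and semiconcavity constants are sharp. A bisection estimator inherits the inequality with an *a priori* error, so stochastic gradient descent converges at the usual $\varepsilon^{-4}$ rate with a fixed tolerance. Strong convexity, where available, upgrades semiconcavity to a Lipschitz gradient.

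## 6.2 Future work

The powers of $n$ in (6) make Theorem 4.1 a complexity result and not yet a practical recipe for large images. We have not tested the estimator numerically. The examples attaining these powers couple all pixels, so local regularisers may admit much smaller constants. We also do not claim that the exponent $4$ in the rate is optimal, and variance reduction may improve it.

Our solves are approximately global. Local descent on a nonconvex regulariser need not respond monotonically to the noise, and would require a different argument. Finally, it would be useful to know which regularisers transmit enough noise into $\ker B$ to make dithering unnecessary.
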